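\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\def\expt{\mathbb{E}}
\def\prob{\mathbb{P}}
\newcommand{\until}[1]{\{1,\dots, #1\}}
\newcommand\bit[1]{\textit{\textbf{#1}}}
\newcommand{\ls}{\log^{*}}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{On the Price of Deterministic Sequencing in\\ Non-Stationary Multiarmed Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the regret that a non-stationary multiarmed bandit (MAB) policy must incur when its schedule is fixed in advance, as in the LM-DSEE algorithm of Wei and Srivastava. Consider $N$ arms, horizon $T$, $\Upsilon$ breakpoints and a fixed minimum gap. For policies that learn only from prescheduled exploration, we show that the minimax regret has order $\sqrt{\Upsilon T\ln(T/\Upsilon)}$ and find its exact leading constant. Under slow variation, we determine it up to universal constants, and the exponent of LM-DSEE turns out to be optimal. For policies in which only the decision times are prescheduled, we determine the order of the minimax regret under abrupt changes as a function of the number of these times. The answer involves the iterated logarithm, even for two arms: regret $O(\sqrt{N\Upsilon T})$ is attainable if and only if there are $\Omega(\sqrt{\Upsilon T/N}\,\ls(T/\Upsilon))$ decision times.
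\end{abstract}

\section{Introduction}

An agent in a changing environment benefits from reacting to every observation, but it often has to plan ahead. A mobile robot, for example, can follow a known itinerary more cheaply than a sequence of last-moment instructions. The MAB problem allows the cost of such planning to be measured by the regret, i.e., the expected reward lost relative to selecting the best arm at every time.

With this motivation, Wei and Srivastava~\cite{WS} adapted deterministic sequencing of exploration and exploitation (DSEE)~\cite{VLZ} to non-stationary environments. Their limited memory DSEE (LM-DSEE) algorithm has regret $O(T^{\frac{1+\nu}{2}}\ln T)$ when there are $O(T^\nu)$ breakpoints and the gap is fixed. It has regret $O(T^{1-\frac{\kappa}{4}}\ln T)$ when the means drift by $O(T^{-\kappa})$ per step, $\kappa<\frac43$. They prove the same bounds for a reactive sliding-window algorithm, and in their simulations the price of determinism appears as a larger constant. This leaves open how well the best deterministically sequenced policy can do.

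Unrestricted policies are understood up to logarithmic factors. In~\cite{GM}, the authors prove an $O(\sqrt{\Upsilon T\ln T})$ upper bound for $\Upsilon$ breakpoints and fixed gaps, and an $\Omega(\sqrt T)$ lower bound. A similar upper bound is obtained by change detection in~\cite{LLS}, and a lower bound of order $\sqrt{N\Upsilon T}$ appears in~\cite{SMLV}. In~\cite{KG}, the authors show that the rate under drift $\epsilon$ is $T\epsilon^{1/3}$ up to a logarithm, as it is under the corresponding variation budget~\cite{BGZ}.

Less is known about prescheduled policies. Fixed exploration costs $\Omega(T^{2/3})$ in stationary problems~\cite[Exercise~2.1]{Sli}. In~\cite{LL}, the authors find the regret under a variation budget and a budget of observations, up to logarithms. Charging for each observation in their bound suggests the exponent $\frac14$ that we establish for bounded drift. Policies with $M$ fixed decision times are the batched policies of~\cite{PRCS}. In~\cite{EKMM}, the authors note an $\Omega(T/M)$ lower bound for batched problems with breakpoints, and ask for bounds for every number of breakpoints.

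Our proofs draw on several earlier ideas. A logarithmic cost per change is known in filtering~\cite{KZ}, and has recently been proved for satisficing bandits~\cite{ZZX} and for mean tracking~\cite{GIZ}. We use the CUSUM statistic of~\cite{Page}, the hidden improvement of one arm from~\cite{GM}, and the tent-shaped drift of~\cite{KG}. Sampling faster when a change is suspected is the principle of data-efficient change detection~\cite{BV}. Elimination with tower-like sample sizes comes from~\cite{AAAK}, where finding the best of $n$ coins with optimal sample complexity is shown to take $\Theta(\ls n)$ rounds. There the iterated logarithm comes from the number of arms. Here it comes from the unknown time of a change.

We make three contributions. First, we find the asymptotically exact minimax regret of DSEE policies under abrupt changes. Second, we find their minimax regret under slow variation up to universal constants. Third, we allow all rewards to be used and exploration to be adaptive, and fix only the decision times. We find the order of the minimax regret under abrupt changes, which answers the question of~\cite{EKMM} for fixed gaps and fixed batch boundaries. The natural guess $\sqrt{N\Upsilon T}+\Upsilon T/M$ is too small by a factor of up to $\ls(T/\Upsilon)$.

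Section~\ref{sec:background} defines the environments and the two classes of policies, and Section~\ref{sec:algorithms} presents two algorithms. The classes are analyzed in Sections~\ref{sec:dsee} and~\ref{sec:timetable}. Section~\ref{sec:comparison} compares the results with those for LM-DSEE, and Section~\ref{sec:conclusions} concludes.

\section{Background \& Problem Description}\label{sec:background}

This section fixes the model and separates two ways in which LM-DSEE is deterministic.

\subsection{The non-stationary stochastic MAB problem}

There are $N\ge2$ arms. The rewards are independent and lie in $[0,1]$, and arm $j$ has mean $\mu_j(t)$ at time $t\in\until{T}$. The means are fixed before play begins. A policy selects an arm $j_t$ at time $t$ and observes only its reward. The regret is
\[
R(T)=\sum_{t=1}^T\expt\big[\max_j\mu_j(t)-\mu_{j_t}(t)\big].
\]
We consider the two classes of environments of~\cite{WS}.

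\noindent\bit{Abruptly-changing environment:} The vector of means changes at no more than $\Upsilon$ times, called breakpoints. At every time, the best mean exceeds all others by at least $\Delta$. Throughout, we write $x=T/\Upsilon$.

\noindent\bit{Slowly-varying environment:} The means satisfy $|\mu_j(t+1)-\mu_j(t)|\le\epsilon$ for all $j$ and $t$.

A policy knows $T$ and the parameters of the class, and may use a random seed. The \emph{minimax regret} of a class of policies is the infimum, over its members, of the worst-case regret.

\subsection{Two classes of prescheduled policies}

\noindent\bit{DSEE policies:} A deterministic set of exploration times, and the arm pulled at each of them, are fixed in advance. We call these the scheduled pulls. At any other time, the arm is an arbitrary function of the seed and the rewards of earlier scheduled pulls.

\noindent\bit{Timetabled policies:} The horizon is divided in advance into at most $M$ intervals, called epochs. All arms for an epoch are chosen at its start, as a function of the seed and all earlier rewards.

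LM-DSEE belongs to both classes. Every policy is timetabled with $M=T$.

\subsection{Preliminaries}

Let $\ls z=0$ for $z\le1$ and $\ls z=1+\ls(\ln z)$ for $z>1$. This function is nondecreasing.

Suppose that two arms with constant means $\mu_i\ge\mu_j+\Delta$ are each sampled $n$ times. By Hoeffding's inequality~\cite{Hoef}, applied to the $2n$ rewards, the sample means satisfy
\begin{equation}\label{eq:hoeffding}
\prob(\bar r_j\ge\bar r_i)\le e^{-n\Delta^2}.
\end{equation}

Our algorithms work in \emph{cycles} of equal length $\ell$. A cycle is \emph{clean} if the means are constant on it. In upper bounds, we complete the last cycle by freezing the means after time $T$, which can only increase the regret. In lower bounds, we draw a Bernoulli environment at random from the class and bound the average regret.

\section{Algorithms for the Abruptly-Changing Environment}\label{sec:algorithms}

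This section describes one algorithm from each class. Both maintain an \emph{incumbent} arm, initially arm~$1$, and break ties by index.

\subsection{The CUSUM-DSEE algorithm}

Let $\theta=\ln\frac{1+\Delta}{1-\Delta}$, and set
\[
h=\frac{\ln x}{4\theta},\quad s=\lceil h^{1/4}\rceil,\quad
\ell=\Big\lceil\sqrt{(N-1)x/h}\,\Big\rceil .
\]
In cycle $k$, each arm $j$ is pulled once, with reward $\hat r_j(k)$, and the incumbent $i$ is then pulled $\ell-N$ times. The cycles are grouped into alternating phases, starting with selection.

A \emph{selection phase} lasts $s$ cycles. When it ends, the arm with the largest sum of $\hat r_j(k)$ over the phase becomes the incumbent.

A \emph{holding phase} starts with $W_j=0$ for all $j$. After each cycle, we update
\[
W_j\leftarrow\max\{0,\,W_j+\hat r_j(k)-\hat r_i(k)\}.
\]
The phase ends as soon as $\max_jW_j\ge h$.

\subsection{The Tower algorithm}

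The parameters are $z_1\ge2$ and an integer $\ell\ge14\sqrt{Nx}/\Delta^2$, and we assume $x\ge N^2$. Let $z_{k+1}=e^{z_k}$, let $m$ be the first index with $z_m\ge\ln x$, and set
\[
n_k=\big\lceil 2\min\{z_k,\ln x\}/\Delta^2\big\rceil,\quad k\in\until{m}.
\]
A cycle consists of $m$ testing epochs and one exploitation epoch. All arms are active when it begins.

In the $k$-th testing epoch, each arm has a slot of $n_k$ steps. An active arm is pulled throughout its slot, and its score is its sample mean in that slot. The slots of inactive arms are spent on the incumbent. If $k<m$, every arm that scores below the incumbent then becomes inactive. If $k=m$, the active arm with the highest score becomes the incumbent and is pulled for the rest of the cycle.

The testing epochs fit in a cycle. Indeed, $z_{k+1}\ge2z_k$ and $N\le\sqrt x$, so
\begin{equation}\label{eq:fit}
N\sum_{k=1}^mn_k\le\frac{9N\ln x}{\Delta^2}
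\le\frac{9\sqrt{Nx}\,\ln x}{\Delta^2x^{1/4}}\le\frac{14\sqrt{Nx}}{\Delta^2}.
\end{equation}

\section{Analysis of DSEE Policies}\label{sec:dsee}

We now determine the minimax regret of DSEE policies in both environments.

\subsection{DSEE policies in the abruptly-changing environment}

\begin{theorem}[\bit{DSEE under abrupt changes}]\label{thm:abrupt}
Fix $N\ge2$ and $\Delta\in(0,1)$. As $\Upsilon\to\infty$ and $T/\Upsilon\to\infty$, the minimax regret of DSEE policies is
\[
(1+o(1))\sqrt{\frac{(N-1)\,\Upsilon T\,\ln(T/\Upsilon)}{\ln\frac{1+\Delta}{1-\Delta}}},
\]
and CUSUM-DSEE attains it.
\end{theorem}

\begin{proof}
\emph{Step 1: upper bound.} There are $K=\lceil T/\ell\rceil$ cycles. At most $\Upsilon$ of them are not clean, and these cost at most $\Upsilon\ell$. The clean cycles form at most $\Upsilon+1$ runs of consecutive cycles with the same means.

Fix a run of $n$ cycles, with best arm $j^*$ and gaps $g_j=\mu_{j^*}-\mu_j$. Let $V$ be the sum, over its cycles, of the gap of the incumbent. The regret in the run is at most $(N-1)n+\ell\,\expt V$.

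For $j\ne j^*$, convexity and the AM-GM inequality give
\begin{align*}
&\expt\, e^{2\theta(\hat r_j(k)-\hat r_{j^*}(k))}\\
&\le\big(\mu_je^{\theta}+(1-\mu_j)e^{-\theta}\big)
\big(\mu_{j^*}e^{-\theta}+(1-\mu_{j^*})e^{\theta}\big)\\
&\le\tfrac14\big((1-g_j)e^\theta+(1+g_j)e^{-\theta}\big)^2\le1,
\end{align*}
since the last bracket decreases in $g_j$ and equals $2$ at $g_j=\Delta$. Fix a cycle $k$ of the run. By the maximal inequality for nonnegative supermartingales, the partial sums of $\hat r_j-\hat r_{j^*}$ started at $k$ reach $h$ within the run with probability at most $e^{-2\theta h}=x^{-1/2}$.

Let $H$ be the number of selection phases that begin in the run. A holding phase that meets the run is called \emph{new} if it follows one of these. At most one holding phase that meets the run is not new. By~\eqref{eq:hoeffding}, the expected number of new phases with a suboptimal incumbent is at most $p\,\expt H$, where $p=Ne^{-s\Delta^2}\to0$.

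A new phase with incumbent $j^*$ can end in the run only if one of the above partial sums, started within that phase, reaches $h$. The expected number of such phases is at most $Nnx^{-1/2}$. Each selection phase counted by $H$, except the first, follows a new phase. Hence $\expt H\le1+p\,\expt H+Nnx^{-1/2}$, and for large $x$,
\begin{equation}\label{eq:H}
\expt H\le2+2Nnx^{-1/2}.
\end{equation}

Now consider a holding phase with incumbent $i\ne j^*$. The sum of $\hat r_{j^*}(k)-\hat r_i(k)$ over its cycles in the run is at most the value of $W_{j^*}$ after the last of them, which is at most $h+1$. Each term has conditional mean $g_i$. By optional stopping, the conditional expected contribution of the phase to $V$ is at most $h+1$. At most $H+1$ selection phases meet the run, so
\[
\expt V\le(h+1)(1+p\,\expt H)+s(1+\expt H).
\]
By~\eqref{eq:H}, the sum of $\expt H$ over all runs is $O(\Upsilon+Kx^{-1/2})=O(\Upsilon\sqrt h)$. Since $ph\to0$ and $s\sqrt h=o(h)$, the sum of $\expt V$ is at most $(1+o(1))\Upsilon h$. Therefore,
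\begin{align*}
R(T)&\le(N-1)K+(1+o(1))\Upsilon h\ell\\
&=(2+o(1))\sqrt{(N-1)\Upsilon Th},
\end{align*}
which is the claimed value.

\emph{Step 2: the cost of exploration.} Take any DSEE policy and fix an integer $J\ge3$. The $o(1)$ terms below are uniform over policies. Label the arms so that their numbers of scheduled pulls satisfy $e_1\le\dots\le e_N$, and set
\[
X=\sqrt{\Upsilon T}+\sum_{j\ge2}e_j,\qquad \bar n=\frac{2X}{(N-1)J^2}.
\]
Then $e_1+e_2\le J^2\bar n$.

Take $J^2$ disjoint time intervals of length $\lfloor T/J^2\rfloor$. In such an interval $I$, let $n_I$ count the scheduled pulls of arms $1,2$, and let $X_I$ count those of arms $2,\dots,N$. The average of $n_I/\bar n+JX_I/X$ over the intervals is at most $1+1/J$. Thus we can fix $I$ with
\[
n_I\le n:=(1+1/J)\bar n,\qquad X_I\le2X/J.
\]
Outside $I$, let the means be $(1,0,\dots,0)$. The regret there is at least
\begin{equation}\label{eq:outside}
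(1-2/J)X-\sqrt{\Upsilon T}.
\end{equation}

\emph{Step 3: the cost of delay.} Inside $I$, arms $1$ and $2$ have means $\frac{1+\Delta}2$ and $\frac{1-\Delta}2$ in some order, and the other arms have mean $0$. Set
\[
L=\Big\lfloor\frac{(1-1/J)\ln x}{2\Delta\theta}\Big\rfloor,\quad
G=\Big\lceil\frac nL\Big\rceil,\quad q=\frac{(1-1/J)\Upsilon}{G}.
\]
Since $n=\Omega(\Upsilon\sqrt x)$, we have $n/L\to\infty$ and $q=O(x^{-1/2}\ln x)$.

Divide $I$ into $G$ consecutive, possibly empty, blocks, each with at most $L$ scheduled pulls of arms $1,2$. Mark the blocks independently with probability $q$. Swap the two means at the start of each of the first $\Upsilon-2$ marked blocks. This environment has at most $\Upsilon$ breakpoints. By Chebyshev's inequality, fewer than $\Upsilon-2$ blocks are marked with probability $1-o(1)$.

Fix a block. Condition on the seed and on all earlier marks and rewards, and suppose that fewer than $\Upsilon-2$ swaps have occurred. Let $\prob_1$ and $\prob_0$ be the laws of the scheduled rewards in the block with and without a swap, and let $\Lambda=d\prob_1/d\prob_0$. Under $\prob_1$, $\ln\Lambda$ is a sum of at most $L$ independent terms with values $\pm\theta$ and mean $\Delta\theta$. Its mean is at most $\frac12(1-\frac1J)\ln x$, and its variance is $O(\ln x)$. On the other hand, $\ln\frac{1-q}q\ge(\frac12-o(1))\ln x$. Thus $\prob_1(q\Lambda\le1-q)=1-o(1)$.

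For $t$ in the block, let $F$ be the event that $j_t$ is the arm that is best without a swap. For a DSEE policy, $F$ is determined by the scheduled rewards. So $j_t$ is suboptimal with conditional probability at least
\begin{align*}
(1-q)\prob_0(F^c)+q\prob_1(F)&\ge\expt_0\min\{1-q,q\Lambda\}\\
&\ge q\,\prob_1(q\Lambda\le1-q).
\end{align*}
The regret in $I$ is therefore at least $(1-o(1))\Delta q|I|$, which equals
\begin{equation}\label{eq:inside}
(1-o(1))\frac{(1-1/J)^2}{1+1/J}\cdot\frac{(N-1)\Upsilon T\ln x}{4\theta X}.
\end{equation}
Add~\eqref{eq:outside} and~\eqref{eq:inside}, and eliminate $X$ by the AM-GM inequality. The term $\sqrt{\Upsilon T}$ is of lower order, and $J$ is arbitrary. This proves the lower bound.
\end{proof}

\subsection{DSEE policies in the slowly-varying environment}

\begin{theorem}[\bit{DSEE under slow variation}]\label{thm:slow}
For $N\ge2$, $T\ge1$ and $\epsilon\ge0$, let $Q=N\ln N$ and
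\[
\delta=\min\big\{1,\max\{(Q\epsilon)^{1/4},(Q/T)^{1/3}\}\big\}.
\]
The minimax regret of DSEE policies lies between $\delta T/160$ and $10\,\delta T$.
\end{theorem}

\begin{proof}
The upper bound is trivial if $\delta>\frac12$. Otherwise, we use LM-DSEE with constant lengths. In each cycle of length $\ell=\lceil Q/\delta^3\rceil\le T$, pull every arm $n=\lceil\delta^{-2}\ln N\rceil$ times, and then exploit the arm with the largest sample mean $\bar r_j$.

Since $Nn\le2\delta\ell$ and there are at most $2T/\ell$ cycles, exploration costs at most $4\delta T$. By the sub-Gaussian maximal inequality and $\epsilon\ell\le2\delta$, an exploitation step costs at most
\[
2\,\expt\max_j|\bar r_j-\expt\bar r_j|+2\epsilon\ell
\le2\sqrt{\frac{\ln 2N}{2n}}+4\delta\le6\delta .
\]

For the lower bound, suppose first that there are at least $\delta T/80$ scheduled pulls. Give the least scheduled arm mean $1$ and the others mean $0$. The regret is then at least $\delta T/160$.

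Suppose now that there are fewer. If $\delta^3T\le Q$, let $w=T$ and $f\equiv\delta/2$. Otherwise $\delta^4\le Q\epsilon$, and we let $w=\lceil Q/\delta^3\rceil$ and
\begin{equation}\label{eq:tent}
f(i)=\frac{\delta}{2w}\min\{i,w+1-i\},\quad i\in\until{w}.
\end{equation}
In both cases, $w\le\min\{T,2Q/\delta^3\}$, $f\le\delta/2$, and $\sum_if(i)\ge\delta w/8$.

Take $K=\lfloor T/w\rfloor\ge T/(2w)$ consecutive windows of length $w$. In each window, draw an arm uniformly and independently, and give it mean $\frac12+f(i)$ at the $i$-th step. All other means are $\frac12$. This environment is stationary in the first case. In the second, its drift is at most $\delta/(2w)\le\epsilon$.

At least $K/2$ windows contain at most $\delta w/20$ scheduled pulls. Fix one, and condition on the seed and the past. Let $\prob_j$ be the law of its scheduled rewards when arm $j$ is drawn, and $\prob_0$ their law when all means are $\frac12$. Each scheduled pull of arm $j$ adds at most $4f(i)^2\le\delta^2$ to the Kullback--Leibler divergence $\mathrm{KL}(\prob_j\|\prob_0)$. Hence
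\[
\frac1N\sum_{j=1}^N\mathrm{KL}(\prob_j\|\prob_0)\le\frac{\delta^3w}{20N}\le\frac{\ln N}{10}.
\]

We finish with a form of Fano's inequality (see~\cite{GMS}). For $t$ in the window, apply the inequality $\expt_j\phi\le\mathrm{KL}(\prob_j\|\prob_0)+\ln\expt_0e^\phi$ to $\phi=\mathbf 1_{\{j_t=j\}}\ln N$. Averaging over $j$ and using Jensen's inequality, we get
\[
\frac1N\sum_{j=1}^N\prob_j(j_t=j)\le\frac1{10}+\frac{\ln(2-1/N)}{\ln N}\le\frac7{10}.
\]
The regret is thus at least $\frac K2\cdot\frac3{10}\cdot\frac{\delta w}8\ge\delta T/160$.
\end{proof}

\section{Analysis of Timetabled Policies}\label{sec:timetable}

A timetabled policy can sample an arm more often when it suspects that the arm has improved. However, $n$ samples are misleading with probability $e^{-O(n)}$, so it can afford only $e^{O(n)}$ samples in the next epoch. This section turns that observation into matching bounds.

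\subsection{Timetabled policies in the abruptly-changing environment}

We use the notation
\[
y=\frac{\Upsilon T}{NM^2},\qquad D=\ls x-\ls y .
\]
Note that $D\ge0$ when $M\ge\Upsilon$.

\begin{theorem}[\bit{Timetables under abrupt changes}]\label{thm:tower}
Fix $\Delta\in(0,\frac12)$. Let $N\ge2$, $T\ge N^2\Upsilon$, and $2\le\Upsilon\le M\le T$. Up to factors that depend only on $\Delta$, the minimax regret of timetabled policies is
\[
\sqrt{N\Upsilon T}+\frac{\Upsilon T}{M}
\Big(1+\ls\frac T\Upsilon-\ls\frac{\Upsilon T}{NM^2}\Big).
\]
In particular, it is $O(\sqrt{N\Upsilon T})$ if and only if $M=\Omega(\sqrt{\Upsilon T/N}\,\ls(T/\Upsilon))$.
\end{theorem}

\begin{proof}
\emph{Step 1: upper bound.} Consider the Tower algorithm with $\ell\le x$, and let $K=\lceil T/\ell\rceil$. Call a cycle \emph{good} if it is clean and starts with the best arm as incumbent. Call it \emph{bad} otherwise.

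Consider the $k$-th testing epoch of a clean cycle, and suppose that the best arm and a given suboptimal arm are both active. By~\eqref{eq:hoeffding}, the latter scores at least as high as the former with probability at most $z_{k+1}^{-2}$ if $k<m$, and at most $x^{-2}$ if $k=m$. So a clean cycle ends with a suboptimal incumbent with conditional probability at most
\[
\sum_{k\ge2}z_k^{-2}+Nx^{-2}\le\tfrac12 .
\]
For a good cycle, this probability is at most $Nx^{-2}$.

At most $2\Upsilon$ pairs of consecutive cycles have means that are not constant over the pair. Hence the number $B$ of bad cycles satisfies
\[
\expt B\le1+2\Upsilon+\tfrac12\expt B+KNx^{-2}.
\]
Since $KNx^{-2}\le\Upsilon$, we get $\expt B\le8\Upsilon$. A bad cycle costs at most $\ell$. The conditional expected cost of a good cycle is at most
\[
N\Big(n_1+\sum_{k=2}^{m}n_kz_k^{-2}\Big)+\ell Nx^{-2}=O(Nz_1).
\]
It follows that
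\begin{equation}\label{eq:tower-regret}
R(T)\le8\Upsilon\ell+O(Nz_1T/\ell).
\end{equation}

Now choose $z_1=\max\{y,2\}$. Then $\ls z_{D+1}\ge\ls x>\ls(\ln x)$, so $m\le D+1$. Choose
\[
\ell=\big\lceil14\sqrt{Nx}/\Delta^2+4mT/M\big\rceil .
\]
Then $\Upsilon\ell$ is at most of the claimed order. If $\ell>x$, every policy has $R(T)\le T<\Upsilon\ell$. If $\ell\le x$, the algorithm uses at most $(m+1)K\le4mT/\ell\le M$ epochs, and $Nz_1T/\ell\le\sqrt{N\Upsilon T}+\Upsilon T/M$. Thus~\eqref{eq:tower-regret} gives the upper bound.

\emph{Step 2: a random environment.} Let $\lambda=\ln\frac{1+2\Delta}{1-2\Delta}$. For a positive integer $w$, define
\begin{gather*}
b=\frac{w^2}{Nx},\qquad r=1+\Big\lfloor\frac{4Mw}{T}\Big\rfloor,\\
a_0=0,\qquad a_{i+1}=2^{i+2}\,b\,e^{\lambda a_i}.
\end{gather*}
Call $w$ \emph{admissible} if $w\le x$ and at least one of $b\le\frac12$ and $a_r\le w/2$ holds. We claim that, for admissible $w$, every timetabled policy has worst-case regret at least
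\begin{equation}\label{eq:claim}
\Delta\Upsilon w/192 .
\end{equation}

By default, arm $1$ has mean $\frac12$ and the other arms have mean $\frac12-\Delta$. Take $G=\lfloor T/w\rfloor$ consecutive windows of length $w$, and note that $G\ge\max\{\Upsilon,T/(2w)\}$. Mark them independently with probability $q=\Upsilon/(6G)$, so that $w/(6x)\le q\le\frac16$. In each of the first $\lfloor\Upsilon/2\rfloor$ marked windows, draw an arm uniformly from $\{2,\dots,N\}$ and raise its mean to $\frac12+\Delta$ for that window.

This environment has gap $\Delta$ and at most $\Upsilon$ breakpoints. Since $\lfloor\Upsilon/2\rfloor\ge\Upsilon/3$, Markov's inequality shows that fewer than $\lfloor\Upsilon/2\rfloor$ windows are marked with probability at least $\frac12$.

\emph{Step 3: growth of the sample size.} At least $G/2$ windows have at most $2M/G\le4Mw/T$ epoch boundaries in their interior. Fix such a window. The timetable cuts it into $r$ consecutive pieces, some possibly empty.

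Condition on the seed and on everything before the window, and suppose that fewer than $\lfloor\Upsilon/2\rfloor$ earlier windows are marked. Let $\prob_0$ be the law of play in the window if no arm is raised, and $\prob_j$ the law if arm $j$ is raised. Let $Z^j$ be the number of pulls of arm $j\ge2$ in the window. We show that
\begin{equation}\label{eq:key}
\expt_0Z^j\le b\quad\Longrightarrow\quad\prob_j(Z^j\le w/2)\ge\tfrac12 .
\end{equation}

If $b\le\frac12$, then $\prob_j(Z^j=0)=\prob_0(Z^j=0)\ge\frac12$. Otherwise $a_r\le w/2$. Let $Z_i$ count the pulls of arm $j$ in the first $i$ pieces, and define
\[
F_i=\{Z_i\le a_i,\ Z_{i+1}>a_{i+1}\},\quad 0\le i<r .
\]
The arms in piece $i+1$ are chosen before it begins, so $F_i$ is determined by the observations in the first $i$ pieces. On $F_i$, these include at most $a_i$ rewards of arm $j$, so their likelihood ratio is at most $e^{\lambda a_i}$. By Markov's inequality,
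\[
\prob_j(F_i)\le e^{\lambda a_i}\,\prob_0(F_i)
\le e^{\lambda a_i}\frac{b}{a_{i+1}}=2^{-i-2}.
\]
Since $Z_0=a_0$, the event $Z^j>a_r$ implies some $F_i$. A union bound proves~\eqref{eq:key}.

The conditional expected regret in the window is at least
\[
\Delta\sum_{j=2}^N\Big((1-q)\expt_0Z^j+\frac q{N-1}\expt_j[w-Z^j]\Big).
\]
By~\eqref{eq:key}, each summand is at least
\[
\min\Big\{\frac{5b}6,\ \frac{qw}{4(N-1)}\Big\}\ge\frac{w^2}{24(N-1)x}.
\]
Removing the conditioning and summing over the windows gives regret at least $\frac G2\cdot\frac12\cdot\frac{\Delta w^2}{24x}$. This proves~\eqref{eq:claim}.

\emph{Step 4: choice of the window length.} We apply~\eqref{eq:claim} three times.

First, $w=\lfloor\sqrt{Nx}/2\rfloor\ge1$ is admissible, since $b\le\frac14$. This gives the bound $\Omega(\sqrt{N\Upsilon T})$.

Second, we obtain the bound $\Omega(\Upsilon T/M)$. If $T<5M$, it follows from the first bound. Otherwise, take $w=\lfloor T/(5M)\rfloor\le x/5$. Then $r=1$ and $a_1=4b\le w/2$, so $w$ is admissible.

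It remains to obtain $\Omega(D\Upsilon T/M)$ when $D$ exceeds a large constant that depends on $\Delta$. In this case $x$ is also large. Take $w=\lfloor DT/(16M)\rfloor$. We may assume $w\ge\sqrt{Nx}$, since otherwise the first bound suffices. We have $r\le1+D/4$ and $b\le D^2y\le u^3$, where $u=\max\{y,D,\lambda+4\}$.

Let $A_0=u$ and $A_{i+1}=\exp(\exp A_i)$, so that $A_i\ge u+i$. By induction, $a_i\le A_i$, because
\[
a_{i+1}\le2^{i+2}u^3e^{\lambda A_i}\le e^{(\lambda+4)A_i}\le e^{A_i^2}\le A_{i+1}.
\]
Consequently, for large $D$,
\begin{align*}
\ls a_r&\le\ls u+2r\\
&\le\ls y+\ls D+\ls(\lambda+4)+2+D/2\\
&\le\ls y+D-2<\ls(\ln x).
\end{align*}
Thus $a_r<\ln x\le\sqrt{Nx}/2\le w/2$. Moreover, $b\le a_r$ gives $w^2=Nxb\le x^{3/2}\ln x\le x^2$. So $w$ is admissible, and the lower bound follows.

Finally, the ratio of the second term in the theorem to the first is $\sqrt y\,(1+\ls x-\ls y)$. It is bounded if and only if $\sqrt y\,\ls x$ is bounded, which is the last assertion.
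\end{proof}

\begin{remark}[\bit{Random and adaptive timetables}]
The random environment in Step~2 does not depend on the policy. Hence the lower bound also holds if the timetable is drawn at random before play.

In contrast, the iterated logarithm disappears if the length of each epoch may be chosen at its start. Fix $N$, let $x$ be large, and run Tower with $z_1=2$ and $\ell=\lceil14\sqrt{Nx}/\Delta^2\rceil$. Merge the remaining epochs of a cycle once only the incumbent is active. The arms pulled do not change, so the regret is $O(\sqrt{\Upsilon T})$ by~\eqref{eq:tower-regret}. A good cycle needs its $k$-th testing epoch, $k\ge2$, with probability at most $Nz_k^{-2}$. The expected number of epochs is therefore $O(K+m\Upsilon)=O(\sqrt{\Upsilon T})$. A fixed timetable of this size incurs regret $\Omega(\sqrt{\Upsilon T}\ls x)$.
\end{remark}

\begin{remark}[\bit{Advance notice}]
Suppose that a robot must know its trajectory $d\le x$ steps ahead, so that $j_t$ depends only on rewards up to time $t-d$. Such a policy is timetabled with $M=\lceil T/d\rceil$, and the lower bound applies.

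So does the upper bound. After each testing epoch, insert $d$ pulls of the arm that was the incumbent at the start of the cycle. These pulls fit in the cycle by~\eqref{eq:fit} and $md\le4mT/M$, and they cost nothing in good cycles. For $d=\lceil\sqrt{Nx}\rceil$, the minimax regret thus has order $\sqrt{N\Upsilon T}\ls x$. In particular, no additive bound $O(\sqrt{N\Upsilon T}+\Upsilon d)$ can hold for delayed feedback.
\end{remark}

\subsection{Timetabled policies in the slowly-varying environment}

An elementary bound suffices for the comparison with LM-DSEE. Use the tents~\eqref{eq:tent} with $w=\max\{1,\lfloor T/(2M)\rfloor\}$ and $\delta=\min\{1,\epsilon w\}$. At least half of the windows lie within a single epoch. In these windows, $j_t$ is independent of the arm drawn and misses it with probability at least $\frac12$. So every timetabled policy has worst-case regret at least
\begin{equation}\label{eq:slow-timetable}
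\frac{\delta T}{64}\ge\frac{T}{256}\min\Big\{1,\frac{\epsilon T}{M}\Big\}.
\end{equation}

\section{Comparison with the LM-DSEE Algorithm}\label{sec:comparison}

We now specialize to the scaling of~\cite{WS}. Fix $N$ and $\Delta<\frac12$. Let $\Upsilon=\lceil T^\nu\rceil$ with $\nu\in(0,1)$, and let $\epsilon=T^{-\kappa}$ with $\kappa\in(0,\frac43)$.

LM-DSEE uses $\Theta(T^{\frac{1+\nu}2})$ epochs in the abruptly-changing environment. When tuned to $\kappa$, it uses $\Theta(T^{1-\frac{3\kappa}4})$ epochs in the slowly-varying environment, as does the policy in Theorem~\ref{thm:slow}. Table~\ref{tab:summary} collects the consequences of Theorems~\ref{thm:abrupt}--\ref{thm:tower} and~\eqref{eq:slow-timetable}.

\begin{table}[h]
\caption{Orders of regret. Timetabled policies have as many epochs as LM-DSEE, up to a constant factor. The last entry is from~\cite{BGZ,KG} and holds up to logarithms.}
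\label{tab:summary}
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lcc}
\hline
 & Abrupt changes & Slow variation\\
\hline
LM-DSEE bound~\cite{WS} & $T^{\frac{1+\nu}2}\ln T$ & $T^{1-\frac\kappa4}\ln T$\\
Best DSEE policy & $T^{\frac{1+\nu}2}\sqrt{\ln T}$ & $T^{1-\frac\kappa4}$\\
Best timetabled policy & $T^{\frac{1+\nu}2}\ls T$ & $T^{1-\frac\kappa4}$\\
Best policy & $T^{\frac{1+\nu}2}$ & $T^{1-\frac\kappa3}$\\
\hline
\end{tabular}
\end{table}

Under abrupt changes, the best DSEE policy has leading constant $\sqrt{(N-1)(1-\nu)/\theta}$. Under slow variation, only the logarithm in the bound of~\cite{WS} can be removed. Theorem~\ref{thm:slow} also explains why LM-DSEE saturates as $\kappa$ approaches $\frac43$: for every $\kappa\ge\frac43$, the minimax regret of DSEE policies has order $T^{2/3}$.

\section{Conclusions and Future Directions}\label{sec:conclusions}

We determined how far the guarantees of LM-DSEE can be improved while keeping either its fixed exploration or its fixed timetable. In each case, the price relative to unrestricted policies is unbounded. Under abrupt changes, it is a factor of order $\sqrt{\ln T}$ for fixed exploration and $\ls T$ for a fixed timetable of the same size. Under slow variation, it is a power of $T$.

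Our lower bounds also apply to policies that do not know the horizon, but our algorithms use it, and we have not found the best constant in Theorem~\ref{thm:abrupt} without it. The lower bound of Theorem~\ref{thm:tower} remains valid when no gap is assumed, whereas our upper bound needs the gap. Whether the same formula holds in that setting is left open.

\begin{thebibliography}{99}

\bibitem{WS} L.~Wei and V.~Srivastava, ``On abruptly-changing and slowly-varying multiarmed bandit problems,'' arXiv:1802.08380, 2018.

\bibitem{VLZ} S.~Vakili, K.~Liu, and Q.~Zhao, ``Deterministic sequencing of exploration and exploitation for multi-armed bandit problems,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~7, no.~5, 2013.

\bibitem{GM} A.~Garivier and E.~Moulines, ``On upper-confidence bound policies for non-stationary bandit problems,'' arXiv:0805.3415, 2008.

\bibitem{LLS} F.~Liu, J.~Lee, and N.~Shroff, ``A change-detection based framework for piecewise-stationary multi-armed bandit problem,'' arXiv:1711.03539, 2017.

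\bibitem{SMLV} J.~Seznec, P.~M\'enard, A.~Lazaric, and M.~Valko, ``A single algorithm for both restless and rested rotting bandits,'' in \emph{Proc. AISTATS}, 2020.

\bibitem{KG} R.~Krishnamurthy and A.~Gopalan, ``On slowly-varying non-stationary bandits,'' arXiv:2110.12916, 2021.

\bibitem{BGZ} O.~Besbes, Y.~Gur, and A.~Zeevi, ``Optimal exploration-exploitation in a multi-armed-bandit problem with non-stationary rewards,'' arXiv:1405.3316, 2014.

\bibitem{Sli} A.~Slivkins, ``Introduction to multi-armed bandits,'' arXiv:1904.07272, 2019.

\bibitem{LL} S.~Li and J.~Li, ``Constrained feedback learning for non-stationary multi-armed bandits,'' arXiv:2509.15073, 2025.

\bibitem{PRCS} V.~Perchet, P.~Rigollet, S.~Chassang, and E.~Snowberg, ``Batched bandit problems,'' arXiv:1505.00369, 2015.

\bibitem{EKMM} H.~Esfandiari, A.~Karbasi, A.~Mehrabian, and V.~Mirrokni, ``Regret bounds for batched bandits,'' arXiv:1910.04959, 2019.

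\bibitem{KZ} R.~Khasminskii and O.~Zeitouni, ``Asymptotic filtering for finite state Markov chains,'' \emph{Stochastic Process. Appl.}, vol.~63, 1996.

\bibitem{ZZX} Y.~Zhang, R.~Zhu, and Q.~Xie, ``On the peril of (even a little) nonstationarity in satisficing regret minimization,'' arXiv:2603.18514, 2026.

\bibitem{GIZ} T.~Gafni, G.~Iyengar, and A.~Zeevi, ``The cost of learning under multiple change points,'' arXiv:2602.11406, 2026.

\bibitem{Page} E.~S. Page, ``Continuous inspection schemes,'' \emph{Biometrika}, vol.~41, 1954.

\bibitem{BV} T.~Banerjee and V.~V. Veeravalli, ``Data-efficient quickest change detection with on-off observation control,'' \emph{Sequential Analysis}, vol.~31, 2012.

\bibitem{AAAK} A.~Agarwal, S.~Agarwal, S.~Assadi, and S.~Khanna, ``Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons,'' in \emph{Proc. COLT}, 2017, pp.~39--75.

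\bibitem{Hoef} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.

\bibitem{GMS} S.~Gerchinovitz, P.~M\'enard, and G.~Stoltz, ``Fano's inequality for random variables,'' \emph{Statistical Science}, vol.~35, 2020.

\end{thebibliography}

\end{document}
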